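# The Price of Dropping the Matching Condition: Analytic On-Policy LQR Learners Need Quadratic Order under Rough Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a controller needs to solve the robustly stable on-policy LQR problem of Borghesi, Bosso and Notarstefano. The plant has $n$ states and $m$ inputs, the input matrix is known and has full column rank, and the weights are positive definite. We consider real-analytic controllers in which the dither acts invertibly on the input. The periodic dither is *rough*: its entries have corners on separate dense sets of times. This covers every such controller that tolerates uniformly small changes of a periodic dither. If the state matrix ranges over an open set, however small, we prove that at least $n^2/8-n$ states are necessary. This holds even for one input, when the optimal gain has only $n$ entries. The bound improves to $(1-o(1))n^2/2$ when $m\to\infty$ and $m/n\to0$. Conversely, near any controllable plant and for suitable rough dithers, $n(n+1)/2+1$ states give local exponential stability, and $m(n+1)$ states do so under the matching condition. No lower bound is claimed for nonanalytic controllers.

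## I. Introduction

An on-policy learner for the linear quadratic regulator (LQR) applies a gain to an unknown plant while it improves that gain. Borghesi, Bosso and Notarstefano [1] formalized this task as a stability problem. Plant, controller and dither generator must together have a compact asymptotically stable set on which the gain is optimal.

Their solution, MR-ARL, assumes that $B$ is known and that the uncertainty is *matched*, that is, $A=A_0+B\Delta$. Matching also keeps the learner small. The reduced-order version of MR-ARL evolves on a set of dimension $2mn+3n$, which is comparable to the size of the gain.

We study whether this economy can survive without matching. Counting the possible optimal gains gives a lower bound of at most $mn$ states and leaves the question open. For analytic controllers under rough dither, we show that the answer is negative when $m$ is small relative to $n$.

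**Table I. Order of analytic learners under rough dither.** The upper bounds are local.

| Uncertainty on $A$ | Necessary | Sufficient |
|---|---|---|
| Matched | not studied here | $m(n+1)$ |
| Open set, any $m$ | $n^2/8-n$ | $n(n+1)/2+1$ |
| Open set, $1\ll m\ll n$ | $(1-o(1))\,n^2/2$ | $n(n+1)/2+1$ |

*Low-Order Data-Driven LQR.* Many designs store a model [1], [2] or a value function [3]. The direct scheme of [4] adapts the gain, but builds its regression from matrix filters of quadratic size. The recent critic-free policy iteration of [5] has only $mn$ unknowns, but projects a batch of data vectors of dimension $n(n+1)/2$. Extremum seeking [6] iterates only a gain and a scalar filter, but it restarts experiments and reaches a neighborhood of the optimum.

*Lower Bounds.* The closest question in spirit is Polderman's [7], on whether certainty-equivalence LQ control can avoid identifying the true parameter. Other lower bounds for LQR concern regret [8] or communication [9]. Quadratic memory bounds in learning theory restrict the number of samples [10], [11], or require a prescribed estimator to be reproduced after every data sequence [12]. Here neither a rate nor an estimator is prescribed, and states are real numbers of unlimited precision. We know of no published lower bound for the problem of [1] that exceeds the dimension of the gain.

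*Article Contribution.* The main contribution is the quadratic lower bound. It needs only local asymptotic stability and does not depend on the period or amplitude of the dither. We also give two simple controllers, which show that its growth rate is correct and that it fails under matching.

The proof studies the states in which the controller has stopped changing its gain. If the controller is small, one such state is compatible with many plants. A reduction procedure then produces a whole segment of plants for which the gain stays constant. Positivity of the state weight prevents these plants from sharing an optimal gain.

The reduction borrows the idea of differentiating selected outputs from Silverman's structure algorithm [13], and it uses controlled invariant subspaces [14]. Lemma 1 is an explicit variant of Sussmann's theorem on universal inputs [15].

Section II states the problem and Section III presents the two controllers. Sections IV and V give the results and their analysis. The lemmas are proved in the Appendix.

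*Notation.* $B^\dagger$ is the pseudoinverse of $B$, $L_f$ is the Lie derivative along $f$, and $\mathsf T_p\mathcal I$ is the tangent space of $\mathcal I$ at $p$. Analytic means real analytic. Submanifolds are nonempty, smooth and embedded.

## II. Preliminaries and Problem Setup

### A. Linear Quadratic Regulation

Consider the plant
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
with cost $\int_0^\infty(x^\top Qx+u^\top Ru)\,dt$.

**Assumption 1.** The matrices $B$, $Q$, $R$ are known, $\operatorname{rank}B=m$, $Q>0$ and $R>0$.

Set $S=BR^{-1}B^\top$ and
$$\mathcal R(P,A)=A^\top P+PA-PSP+Q.$$
If $(A,B)$ is stabilizable, $\mathcal R(P,A)=0$ has a unique positive definite solution $P^\star(A)$, which is analytic in $A$. The optimal gain $K^\star(A)=-R^{-1}B^\top P^\star(A)$ is stabilizing and has rank $m$.

### B. Analytic On-Policy Learners

As in [1], a controller of *order* $\ell$ has the form
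$$\dot z=\varphi(x,z,d),\qquad u=\pi(x,z,d),\qquad z\in\mathbb R^\ell . \tag{2}$$
The dither $d(t)\in\mathbb R^m$ is periodic and Lipschitz. It is therefore a Lipschitz output of a harmonic oscillator, which is an admissible exosystem in [1]. We identify the oscillator state with a phase in the circle $\mathbb S$.

**Assumption 2.** The maps $\varphi,\pi$ are analytic on an open set $\mathcal X\times\mathcal Z\times\mathbb D$, on which $\partial\pi/\partial d$ is invertible. Here $0\in\mathcal X$, and $\mathbb D$ is connected and contains $0$ and the range of $d$.

The *learned gain* is $\kappa(z)=\partial_x\pi(0,z,0)$. The standard example is $u=\kappa(z)x+d$. The next definition is [1, Def. 1], imposed on a set of plants.

**Definition 1.** Let $\mathcal U$ be a set of matrices $A$ with $(A,B)$ stabilizable. Controller (2) *learns on $\mathcal U$ with dither $d$* if, for each $A\in\mathcal U$, the closed loop has a nonempty compact asymptotically stable set in $\mathbb S\times\mathcal X\times\mathcal Z$ on which $\pi(\cdot,z,0)$ is the policy $x\mapsto K^\star(A)x$.

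The basin and the rate of convergence may depend on $A$ arbitrarily.

**Definition 2.** A dither is *rough* if it has one-sided derivatives everywhere and, for each $i$, there is a dense set of times at which $d_i$ is the only nondifferentiable entry.

**Remark 1.** Rough dithers are dense in the uniform norm. For period $2\pi$, approximate the given dither by a trigonometric polynomial and add
$$\varepsilon\sum_{k\ge1}2^{-k}\big|\sin\big((t-t_{ik})/2\big)\big|$$
to entry $i$. The points $t_{ik}\in[0,2\pi)$ are chosen distinct, and dense for each $i$. Thus a controller that learns with all dithers of a given period near a nominal one also learns with a rough dither.

## III. Two Low-Order Learners

Fix $A_0$ with $(A_0,B)$ controllable, and set $F_0=A_0+BK^\star(A_0)$. Both designs use the classical skew-symmetric error system of adaptive control [16].

### A. A Critic for Unstructured Uncertainty

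The first design is a Bellman-residual critic in the spirit of [3]. Its state consists of a symmetric matrix $P$ and a scalar $\eta$:
$$\begin{aligned}
e&=x^\top Px-\eta,\qquad u=-R^{-1}B^\top Px+d,\\
\dot P&=-e\,(xx^\top F_0^\top+F_0xx^\top),\\
\dot\eta&=e+x^\top(\dot P-Q+PSP)x+2x^\top PBu .
\end{aligned}\tag{3}$$
The order is $n(n+1)/2+1$. For every $A$, differentiation gives
$$\dot e=-e+x^\top\mathcal R(P,A)x. \tag{4}$$

### B. An Identifier for Matched Uncertainty

The second design has state $(\hat\Delta,\hat y)\in\mathbb R^{m\times n}\times\mathbb R^m$:
$$\begin{aligned}
e&=B^\dagger x-\hat y, & u&=K^\star(A_0+B\hat\Delta)x+d,\\
\dot{\hat\Delta}&=ex^\top, & \dot{\hat y}&=B^\dagger A_0x+\hat\Delta x+u+e .
\end{aligned}\tag{5}$$
The order is $m(n+1)$. If $A=A_0+B\Delta$, then
$$\dot e=-e+(\Delta-\hat\Delta)x. \tag{6}$$

Both controllers satisfy Assumption 2.

## IV. Main Result

### A. Lower Bound

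Set
$$\nu=n-m,\qquad j=\Big\lceil\frac n{m+1}\Big\rceil .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that controller (2) learns on a nonempty open set $\mathcal U\subset\mathbb R^{n\times n}$ with a rough dither. Then*
$$\ell\ \ge\ \frac{\nu(\nu+1)}2-\nu j. \tag{7}$$
*If $m=1$, then also*
$$\ell\ \ge\ \binom{\lfloor n/2\rfloor}{2}. \tag{8}$$
*For every $m$, one has $\ell\ge n^2/8-n$.*

### B. Upper Bounds

For any amplitude $a>0$, define the nominal dither
$$d^0_i(t)=a\sum_{k=1}^n\sin\big(4^{(i-1)n+k}\,t\big),\qquad i=1,\dots,m .$$

**Theorem 2.** *Let Assumption 1 hold and let $(A_0,B)$ be controllable. There are an open neighborhood $\mathcal U$ of $A_0$ and $\varepsilon>0$ such that, for every Lipschitz $2\pi$-periodic $d$ with $\|d-d^0\|_\infty<\varepsilon$:*

1. *controller (3) learns on $\mathcal U$;*
2. *controller (5) learns on $\mathcal U\cap\{A_0+B\Delta:\Delta\in\mathbb R^{m\times n}\}$.*

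*In both cases the attractor is a locally exponentially stable periodic orbit.*

By Remark 1, rough dithers are among those allowed in Theorem 2. For such a dither and this $\mathcal U$, the least order under Assumption 2 is $\Theta(n^2)$. It is $(1+o(1))n^2/2$, the size of a critic, when $m\to\infty$ and $m/n\to0$.

For example, take $n=100$ and $m=1$. Under matching, 101 states suffice. Without it, at least 1225 are needed.

**Remark 2.** Theorem 1 counts states and does not assert that they encode $P^\star$. Analyticity is needed only on the domain in Assumption 2, so a projection that is inactive there is allowed. So is a normalization such as $1+|x|^2$. The particular normalization in [1] contains unsquared norms and is not analytic.

## V. Analysis

In Subsections A–C, the hypotheses of Theorem 1 hold and $m<n$. We set $h=\nu-j$, which is nonnegative.

### A. Frozen States

For $c\in\mathbb D$, let $f_c$ be the closed-loop vector field on $\mathcal X\times\mathcal Z$ with $d\equiv c$. A state $(x,z)$ is *frozen for $A$* if
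$$L_{f_{c_1}}\cdots L_{f_{c_k}}\kappa\,(x,z)=0\qquad\text{for all }k\ge1,\ c_1,\dots,c_k\in\mathbb D. \tag{9}$$

**Lemma 1.** *The local flows of the fields $f_c$ preserve the frozen states. Under any continuous dither, $\kappa$ is constant along a solution that starts at a frozen state. Conversely, if $\kappa$ is constant along a solution driven by a rough dither, then that solution consists of frozen states.*

### B. A Family of Similar Plants

We first choose a reference plant.

**Lemma 2.** *There are $A_0\in\mathcal U$, with $(A_0,B)$ controllable, and an open dense set $\Xi\subset\mathbb R^n$ such that every $\xi\in\Xi$ lies in a subspace $Y(\xi)$ with*
$$\dim Y(\xi)\le j,\qquad A_0Y(\xi)\subset Y(\xi)+\operatorname{Im}B. \tag{10}$$
*If $m=1$, then also $Y(\xi)+\operatorname{span}\{B,A_0B,\dots,A_0^hB\}=\mathbb R^n$.*

Fix such subspaces. No regularity in $\xi$ is needed. We use only the plants
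$$A_T=TA_0T^{-1},\qquad TB=B,$$
with $T$ near the identity. In the coordinate $\xi=T^{-1}x$, they all obey $\dot\xi=A_0\xi+Bu$. The unknown $T$ then appears linearly, through the measurement $x=T\xi$.

The next lemma is where positivity of $Q$ is essential.

**Lemma 3.** *Suppose that $\delta B=0$, $K\delta=0$, and $K^\star(A_{T+s\delta})=K$ for all small $|s|$. Then $\delta=0$.*

We work with points $p=(\xi,z,T)$. By Assumption 2, the equation $u=\pi(x,z,d)$ has local analytic solutions $d=D(x,z,u)$. Holding $u$ constant defines the vector field
$$g_u(p)=\big(A_0\xi+Bu,\ \varphi(T\xi,z,D(T\xi,z,u)),\ 0\big).$$
Here $p$ ranges over a small open subset $\Omega$ of $\{TB=B\}$, and $u$ ranges over an open ball $\mathbb U$.

Call a submanifold *invariant* if all the fields $g_u$ are tangent to it. Their Lie brackets are then tangent too. By controllability, the $\xi$-components of these fields and brackets span $\mathbb R^n$. Hence **$p\mapsto\xi$ is an open map on every invariant submanifold**.

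For a gain $K$, a submanifold $\mathcal I$ and a point $p\in\mathcal I$ with $\xi\in\Xi$, define
$$\begin{aligned}
H(\xi)&=\{\delta\in\mathbb R^{n\times n}:\ \delta B=0,\ \delta Y(\xi)=0,\ K\delta=0\},\\
N(p)&=\{\delta\in H(\xi):\ (0,0,\delta)\in\mathsf T_p\mathcal I\}.
\end{aligned}$$
Thus $N(p)$ consists of plant variations that need no change of the controller state.

**Lemma 4.** *One can choose $\Omega$, $\mathbb U$, matrices $K,K_0$ and an invariant submanifold $\mathcal I\subset\Omega$ with the following properties.*

1. *If $p\in\Omega$ and $(T\xi,z)$ is frozen for $A_T$, then $\kappa(z)=K^\star(A_T)$.*
2. *Every point of $\mathcal I$ is frozen and satisfies $\xi\in\Xi$, $\kappa(z)=K$ and $KT=K_0$.*
3. *$\dim N(p)\ge\nu h-\ell$ for all $p\in\mathcal I$.*

This $K$ is fixed from now on.

### C. Reduction Procedure

We repeatedly restrict the family of plants and differentiate some outputs. A *stage* $(\mathcal D,\mathcal I,E,C)$ consists of:

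- an affine subspace $\mathcal D\subset\{T:TB=B,\ KT=K_0\}$, with direction space $\vec{\mathcal D}$;
- an invariant submanifold $\mathcal I$ of the manifold in Lemma 4, contained in $\mathcal M=\{p\in\Omega:T\in\mathcal D\}$;
- matrix-valued linear maps $E(T)$ and $C(T)$, each with $n$ columns, where $C(T)$ is square.

Write
$$\rho=(\xi,z,E(T)\xi),\qquad y=C(T)\xi,\qquad r=(\rho,y).$$
The vector $y$ holds the current outputs, and $E(T)\xi$ records earlier ones. We require:

**(S1)** For each $u$, $L_{g_u}\rho$ takes equal values at points of $\mathcal M$ with the same $r$.

**(S2)** If $\xi\in\Xi$ and $\delta\in H(\xi)\cap\vec{\mathcal D}$, then $E(\delta)$ and $C(\delta)$ vanish on $Y(\xi)$.

The *initial stage* has the manifold of Lemma 4, $\mathcal D=\{TB=B,\ KT=K_0\}$, $C(T)=T$, and $E$ empty. It satisfies both requirements.

Let $b_1,\dots,b_m$ be the columns of $C(T)B$. With differentials restricted to $\mathsf T_p\mathcal I$, define
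$$\begin{aligned}
V(p)&=dy(\ker d\rho),\\
\mathcal K(\xi)&=\{\delta\in\vec{\mathcal D}:E(\delta)\xi=0,\ C(\delta)\xi=0\},\qquad
\alpha=\min_{\xi\in\mathbb R^n}\dim\mathcal K(\xi).
\end{aligned}$$
The space $V(p)$ contains the output directions that are not determined by $\rho$. By (S2), $N(p)\subset\mathcal K(\xi)$.

A stage is *regular* if $\dim\mathcal K(\xi)=\alpha$ on $\mathcal I$ and each of the maps $\rho$, $r$, $b_i$, $(\rho,b_i)$, $(r,b_i)$ is a submersion from $\mathcal I$ onto a submanifold. Every stage becomes regular when $\mathcal I$ is replaced by a suitable open subset. This follows from the constant rank theorem, the openness of $p\mapsto\xi$, and the fact that $\alpha$ is attained on an open dense set. The replacement changes neither $N(p)$ nor $V(p)$.

In a regular stage, put $\mathcal N=r(\mathcal I)$. Then
$$V(p)=\{a:(0,a)\in\mathsf T_{r(p)}\mathcal N\}$$
depends only on $r(p)$ and has constant dimension, denoted by $v$.

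A stage is *terminal* if
$$C(\delta)(A_0\xi+Bu)\in V(p)\qquad\text{for all }p\in\mathcal I,\ \delta\in\mathcal K(\xi),\ u\in\mathbb U. \tag{11}$$

**Lemma 5.** *In a regular terminal stage, $N(p)=\{0\}$ for all $p\in\mathcal I$.*

Exactly one of the next two lemmas applies to a regular stage.

**Lemma 6 (fixing step).** *Suppose that $\dim dy(\ker d\rho\cap\ker db_i)<v$ for some $i$. Intersect $\mathcal I$ and $\mathcal D$ with a level set of $b_i$ that meets $\mathcal I$. The result is a stage with smaller $\dim V$, and $\dim N(p)$ decreases by at most $v$ at each remaining point.*

**Lemma 7 (differentiation step).** *Suppose that $dy(\ker d\rho\cap\ker db_i)=V$ for every $i$. Then there is an invariant submanifold $\mathcal I'\subset\mathcal I$ with the same spaces $N(p)$ and $V(p)$. After a constant invertible change of rows, there is also a splitting $C=\binom{C_1}{C_2}$ with the following properties.*

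1. *$C_1(T)B$ equals a constant $\beta$ on $\mathcal I'$. If all $b_i$ are constant on $\mathcal I$, then $C_2$ is empty.*
2. *The data*
$$\mathcal D^+=\{T\in\mathcal D:C_1(T)B=\beta\},\quad \mathcal I',\quad E^+=\binom{E}{C_1},\quad C^+=\binom{C_1A_0}{C_2} \tag{12}$$
*form a stage with $\dim V^+\le v$ and $\alpha^+\le\alpha$.*
3. *If $\alpha^+=\alpha$, then $(\mathcal D,\mathcal I',E,C)$ is terminal.*

### D. Proof of the Main Results

#### 1) Proof of Theorem 1

Bound (7) is trivial for $m=n$, so let $m<n$. Start from the initial stage, made regular. There $V(p)\subset\ker K$, and $\dim\ker K=\nu$. If $v=\nu$, then (11) holds, because every $\delta\in\vec{\mathcal D}$ has range in $\ker K$. So the initial stage is terminal or has $v\le\nu-1$.

Apply Lemma 6 or Lemma 7 repeatedly, making the stage regular after each step. Stop when a terminal stage is obtained, including the one in Lemma 7(3). Neither $v$ nor $\alpha$ ever increases. A fixing step decreases $v$, and a differentiation step either decreases $\alpha$ or ends the procedure. Hence the procedure terminates.

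Differentiation steps do not change $N(p)$. The $k$-th fixing step starts with $v\le\nu-k$, so it lowers $\dim N(p)$ by at most $\nu-k$. Lemmas 4 and 5 give
$$0\ \ge\ \nu h-\ell-\sum_{k=1}^{\nu-1}(\nu-k),$$
which is (7).

Now let $m=1<n$, so that $h=\lfloor n/2\rfloor-1$. Bound (8) is trivial if $h=0$. For $h\ge1$, we show that only the first $h$ fixing steps need to be counted.

Call a differentiation step *full* if $C_2$ is empty. The column $b_1$ is constant in the initial stage and after each fixing step. The next step is then a full differentiation step. Hence at least $k$ full steps precede the $k$-th fixing step.

Define the *depth* of a matrix $M$ as the supremum of the integers $q$ such that $MA_0^iB=0$ for $0\le i<q$. If $\delta\in\vec{\mathcal D}^+$ in (12), then $C_1(\delta)B=0$. Therefore the depth of $C(\delta)$ is at least that of $C^+(\delta)$, and at least one more when the step is full.

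After the $h$-th fixing step, the current $C(\delta)$ has depth at least one for every $\delta\in\vec{\mathcal D}$. Going back to the initial stage, $\delta$ has depth at least $h+1$. If also $\delta\in H(\xi)$, Lemma 2 gives $\delta=0$. Thus $N(p)=\{0\}$ after $h$ fixing steps, or at termination if that comes first. In both cases
$$\ell\ \ge\ \nu h-\sum_{k=1}^{h}(\nu-k)=\frac{h(h+1)}2,$$
which is (8).

For the last assertion we add a count of optimal gains, valid for all $m\le n$. Fix $\bar A\in\mathcal U$. For symmetric $P$ near $P^\star(\bar A)$, the matrix $A=\bar A-\frac12P^{-1}\mathcal R(P,\bar A)$ lies in $\mathcal U$ and satisfies $P^\star(A)=P$. On symmetric matrices, the map $P\mapsto B^\top P$ has a kernel of dimension $\nu(\nu+1)/2$. So the image of $\kappa$ contains an open subset of a linear space of dimension $n(n+1)/2-\nu(\nu+1)/2$. By Sard's theorem,
$$\ell\ \ge\ \frac{n(n+1)}2-\frac{\nu(\nu+1)}2. \tag{13}$$

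There are three cases.

- For $m=1$, bound (8) is at least $(n-1)(n-3)/8$.
- For $m=2$, bound (7) is at least $(n-2)(n-7)/6$.
- For $m\ge3$, we have $j\le n/4+1$, and the average of (7) and (13) is at least $n^2/8-n/4$.

Each of these quantities is at least $n^2/8-n$. ∎

#### 2) Proof of Theorem 2

Use the coordinates $(x,e,\theta)$, where $\theta=P-P^\star(A)$ for (3) and $\theta=\Delta-\hat\Delta$ for (5). By (4) and (6), there is a periodic solution with $e=0$ and $\theta=0$. Along it the gain is optimal, and $x$ is the periodic solution of $\dot x=(A+BK^\star(A))x+Bd$.

The monodromy matrix of this solution is continuous in $(A,d)$, with the uniform norm on $d$. It therefore suffices to prove that the linearization is asymptotically stable at $(A_0,d^0)$.

That linearization is block triangular. One diagonal block is the Hurwitz matrix $F_0$. The other is
$$\dot e=-e+G(t)\theta,\qquad \dot\theta=-G(t)^*e, \tag{14}$$
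where the adjoint refers to the Frobenius product. Here $G\theta=x^\top(F_0^\top\theta+\theta F_0)x$ for (3), and $G\theta=\theta x$ for (5).

Along (14), the derivative of $|e|^2+|\theta|_F^2$ is $-2|e|^2$. By the invariance principle for periodic systems, it remains to show that a constant $\theta$ with $G(t)\theta\equiv0$ is zero.

Write $x(t)=\sum_k(X_ke^{\mathrm i\omega_kt}+\bar X_ke^{-\mathrm i\omega_kt})$ with $\omega_k=4^k$. Each $X_k$ is a nonzero multiple of a column of $(\mathrm i\omega_kI-F_0)^{-1}B$, and each column is used at $n$ frequencies. If $\lambda^\top X_k=0$ for all $k$, every entry of $\lambda^\top\operatorname{adj}(sI-F_0)B$ has $n$ roots and degree below $n$. Controllability then gives $\lambda=0$. So the $X_k$ span $\mathbb C^n$, which settles (5).

The sums $\omega_k+\omega_l$, $k\le l$, are distinct, and none is a difference of two frequencies. Hence, for symmetric $M$, the identity $x^\top Mx\equiv0$ implies $X_k^\top MX_l=0$ for all $k,l$, and so $M=0$. For (3) this gives $F_0^\top\theta+\theta F_0=0$, whence $\theta=0$. ∎

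## VI. Conclusions

Under Assumptions 1 and 2 and a rough dither, robustly stable on-policy LQR on an open set of plants requires quadratically many controller states. A critic attains this growth locally, with an asymptotically optimal constant when $1\ll m\ll n$. Within this class, the linear order that is possible for fixed $m$ under matching cannot be extended to unstructured uncertainty.

Three questions remain open: the best constant for fixed $m$, the case of smooth or Lipschitz controllers, and the case of an analytic controller designed for a single smooth dither.

## VII. Appendix

### A. Facts on Analytic Sets

We use the following results.

**(G1)** The common zero set of any family of analytic functions on an open set is locally the zero set of finitely many of them. This follows from the Noetherian property in [17].

**(G2)** Bounded subanalytic sets are closed under projections, finite unions and differences. A subanalytic set with empty interior is nowhere dense [18].

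**(G3)** If a subanalytic set has dimension $k$, the points at which it is not a $k$-dimensional analytic manifold form a subanalytic set of smaller dimension [18].

### B. Proofs

**Proof of Lemma 1.** Along an integral curve of $f_c$ through a frozen state, $\kappa$ and the functions in (9) are analytic in time, and all their time derivatives vanish at that state. They are therefore constant. This proves invariance, and also constancy of $\kappa$ under piecewise constant dithers. Continuous dithers follow by uniform approximation on compact time intervals.

For the converse, let $\chi(t)=(x(t),z(t))$ be the solution. Let $\mathcal J$ be the set of analytic functions $G(\chi,c)$ with $G(\chi(t),d(t))\equiv0$. Since $\chi$ is continuously differentiable, one-sided differentiation gives
$$G_\chi f_{d(t)}+G_c\,\dot d(t^\pm)=0\qquad\text{for }G\in\mathcal J .$$
Subtract these two identities at the times when only $d_i$ has a corner. By density and continuity, $\partial G/\partial c_i\in\mathcal J$ for every $i$. The same identity then shows that $G_\chi f_c\in\mathcal J$.

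By induction, all derivatives of $G$ in $c$ vanish at $(\chi(t),d(t))$. Since $\mathbb D$ is connected, $G(\chi(t),\cdot)\equiv0$ for every $G\in\mathcal J$. Consequently, if a function of $\chi$ alone belongs to $\mathcal J$, so does its Lie derivative along $f_c$ for each fixed $c$. Starting from the entries of $\kappa-\kappa(z(0))$ gives (9). ∎

**Proof of Lemma 2.** Consider the condition
$$\operatorname{rank}\,[\,\xi,\dots,A^{j-1}\xi,\ B,\dots,A^{j-1}B\,]=n. \tag{15}$$
Take $\xi\notin\operatorname{Im}B$ and extend the columns of $[\xi\ B]$ to a basis. Since $j(m+1)\ge n$, the matrix that shifts this basis by $m+1$ places satisfies (15). So (15) holds, with this $\xi$, for an open dense set of matrices $A$. Controllability is also an open dense condition. Choose $A_0\in\mathcal U$ with both properties. Then (15) holds for $A_0$ on an open dense set $\Xi$ of vectors $\xi$.

For $\xi\in\Xi$, choose scalars $c_i$ and vectors $u_i$ such that
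$$A_0^j\xi+\sum_{i<j}A_0^i(c_i\xi+Bu_i)=0.$$
Put $\xi_0=\xi$ and $\xi_{k+1}=A_0\xi_k+c_{j-1-k}\xi+Bu_{j-1-k}$. Then $\xi_j=0$, so $Y(\xi)=\operatorname{span}\{\xi_0,\dots,\xi_{j-1}\}$ satisfies (10).

If $m=1$, shrink $\Xi$ so that the square matrix $[\xi,\dots,A_0^{j-1}\xi,B,\dots,A_0^hB]$ is invertible. This is an open dense condition, because it holds at $\xi=A_0^{h+1}B$. By (10), the first $j$ columns lie in $Y(\xi)+\operatorname{span}\{B,\dots,A_0^{j-2}B\}$. Since $j-2\le h$, the last claim follows. ∎

**Proof of Lemma 3.** Put $T_s=T+s\delta$. The matrix $\bar K=KT_s$ does not depend on $s$. The matrix $F=A_0+B\bar K$ is similar to $A_{T_s}+BK$ and is therefore Hurwitz. By the Riccati equation, $P_s=T_s^\top P^\star(A_{T_s})T_s$ satisfies
$$F^\top P_s+P_sF+T_s^\top QT_s+\bar K^\top R\bar K=0 .$$
Thus $P_s$ is a polynomial in $s$ of degree at most two. Since $T_sB=B$, the matrix $B^\top P_sB=-RKB$ is constant. Its coefficient of $s^2$ must vanish:
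$$\int_0^\infty B^\top e^{F^\top t}\delta^\top Q\,\delta\,e^{Ft}B\,dt=0 .$$
As $Q>0$, we get $\delta e^{Ft}B\equiv0$. Controllability gives $\delta=0$. ∎

**Proof of Lemma 4.** Let $\mathcal T$ be a ball around the identity in $\{TB=B\}$, on whose closure $T$ is invertible and $A_T\in\mathcal U$. Consider the open balls $O$ with rational center and radius and with closure in $\mathcal X\times\mathcal Z$. Let $\mathcal T_O$ be the set of $T\in\mathcal T$ such that:

- $O$ contains a state that is frozen for $A_T$;
- every such state in $O$ has $\kappa(z)=K^\star(A_T)$.

These sets cover $\mathcal T$. Indeed, the attractor for $A_T$ is forward invariant, so it contains a point of phase zero. That point is frozen by Lemma 1. A small ball $O$ containing it lies in the basin at phase zero. From any frozen state in $O$, the gain is constant and converges to $K^\star(A_T)$, so it equals $K^\star(A_T)$.

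By (G1) and (G2), each $\mathcal T_O$ is subanalytic. By Baire's theorem and (G2), one of them contains a ball. Fix that $O$ and replace $\mathcal T$ by this ball. Then (1) holds for any $\Omega\subset\{T\in\mathcal T,\ (T\xi,z)\in O\}$.

Let $\Sigma$ be the set of frozen points of the latter region. It is subanalytic and projects onto $\mathcal T$. Repeated use of (G3) splits $\Sigma$ into finitely many analytic manifolds. The local flows of the fields $f_c$ are analytic diffeomorphisms that preserve $\Sigma$, so they preserve each of these manifolds.

By Sard's theorem, one of the manifolds has an open subset $\mathcal I$ on which $p\mapsto T$ is a submersion. Choose $\Omega$ and $\mathbb U$ near a point of $\mathcal I$, and shrink $\mathcal I$ into $\Omega$. At each point, $g_u$ equals some $f_c$, so $\mathcal I$ is invariant. Shrink it again so that $\xi\in\Xi$.

The fields $g_u$ and their brackets have zero $T$-component, and their $\xi$-components span $\mathbb R^n$. Hence $p\mapsto(\xi,T)$ is a submersion on $\mathcal I$.

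Take $p\in\mathcal I$ and $K=\kappa(z)$. By (1), $K$ has rank $m$, so $\dim H(\xi)\ge\nu h$. Every $\delta\in H(\xi)$ lifts to a tangent vector $(0,\zeta,\delta)$. Requiring $\zeta=0$ imposes at most $\ell$ linear conditions. This gives (3).

Finally, shrink $\mathcal I$ so that $(\kappa(z),\kappa(z)T)$ has constant rank, and pass to one of its level sets. This set is invariant, because $L_{g_u}\kappa=0$ at frozen points. Its tangent spaces still contain $(0,0,\delta)$ for $\delta\in N(p)$, because $K\delta=0$. So (2) and (3) both hold. ∎

**Proof of Lemma 5.** Fix $p_0\in\mathcal I$. On $\mathcal M$, the kernel of $dr$ is $\{(0,0,\delta):\delta\in\mathcal K(\xi)\}$. Its dimension is $\alpha$ near $p_0$, so $r$ has constant rank there.

Restrict $\mathcal M$ and $\mathcal I$ to a neighborhood of $p_0$ on which $r$ is a submersion onto a manifold. Then $\hat{\mathcal I}=r^{-1}(\mathcal N)\subset\mathcal M$ is a submanifold with tangent spaces $dr^{-1}(\mathsf T\mathcal N)$.

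Each $\hat p\in\hat{\mathcal I}$ has the form $p+(0,0,\delta)$, with $p\in\mathcal I$ and $\delta\in\mathcal K(\xi)$. By (S1) and (11),
$$dr\,g_u(\hat p)=dr\,g_u(p)+\big(0,\ C(\delta)(A_0\xi+Bu)\big)\in\mathsf T_{r(p)}\mathcal N .$$
So $g_u$ is tangent to $\hat{\mathcal I}$. Since $z$ is a component of $\rho$, (S1) also gives $L_{g_u}\kappa(\hat p)=L_{g_u}\kappa(p)=0$.

At each $\hat p$, the conditions $f_c(\hat p)\in\mathsf T_{\hat p}\hat{\mathcal I}$ and $L_{f_c}\kappa(\hat p)=0$ thus hold for an open set of values $c$. By analyticity in $c$, they hold on all of $\mathbb D$. Hence all the functions in (9) vanish on $\hat{\mathcal I}$, and every point of $\hat{\mathcal I}$ is frozen.

Let $\delta\in N(p_0)\subset\mathcal K(\xi)$. Then $p_0+(0,0,s\delta)\in\hat{\mathcal I}$ for small $|s|$. Lemma 4(1) gives $K^\star(A_{T+s\delta})=K$, and Lemma 3 gives $\delta=0$. ∎

**Proof of Lemma 6.** We first record two facts that hold in every regular stage. Put $y'=C(T)A_0\xi$, so that
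$$L_{g_u}y=y'+\sum_iu_ib_i.$$
Let $p,\bar p\in\mathcal I$ have the same $r$. Both $dr\,g_u(p)$ and $dr\,g_u(\bar p)$ are tangent to $\mathcal N$, and their $\rho$-components agree by (S1). The difference of their $y$-components therefore lies in $V(p)$. Since $u$ ranges over an open set,
$$y'(\bar p)-y'(p)\in V(p),\qquad b_i(\bar p)-b_i(p)\in V(p). \tag{16}$$
Differentiating along the fiber of $r$ gives
$$dy'(\ker dr)\subset V(p),\qquad db_i(\ker dr)\subset V(p). \tag{17}$$

Now, $b_i$ depends only on $T$ and has constant rank. Its level sets in $\mathcal I$ are thus invariant submanifolds with tangent spaces $\ker db_i$. Conditions (S1) and (S2) are inherited.

The new space $V$ is $dy(\ker d\rho\cap\ker db_i)$, which is smaller by hypothesis. The new space $N(p)$ is the kernel of $db_i$ on the old one. For $\delta\in N(p)$, the vector $(0,0,\delta)$ lies in $\ker dr$. By (17), the loss of dimension is at most $v$. ∎

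**Proof of Lemma 7.** *Construction of $\mathcal I'$.* Shrink $\mathcal I$ so that $r:\mathcal I\to\mathcal N$ has a smooth section $\sigma$ and $V$ has a smooth frame $a_1,\dots,a_v$ over $\mathcal N$. Consider the vector fields
$$(0,a_k),\qquad X_u=(dr\,g_u)\circ\sigma \tag{18}$$
on $\mathcal N$. By (S1) and (16), $dr\,g_u(p)-X_u(r(p))\in\{0\}\times V(p)$ for every $p\in\mathcal I$.

Let $\mathcal N_i=(r,b_i)(\mathcal I)$. For each field $X$ in (18), the field $(X,0)$ is tangent to $\mathcal N_i$. For $X=(0,a_k)$, this is the hypothesis of the lemma. For $X=X_u$, it follows from the first case, the preceding relation and $db_i\,g_u=0$. The same is then true for every $X$ in the Lie algebra generated by (18).

Choose $p_0\in\mathcal I$ such that the distribution spanned by this Lie algebra has constant rank near $r(p_0)$. By the Frobenius theorem, it has a small connected integral manifold $\mathcal N'$ through $r(p_0)$. Any two points of $\mathcal N'$ are joined, within $\mathcal N'$, by finitely many integral curves of fields in the Lie algebra.

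The lifted fields $(X,0)$ leave the last coordinate fixed and are tangent to the locally closed manifold $\mathcal N_i$. Hence, for $\mathcal N'$ small enough and a small neighborhood $W_i$ of $b_i(p_0)$,
$$\mathcal N_i\cap(\mathcal N'\times W_i)=\mathcal N'\times\mathcal B_i \tag{19}$$
for some set $\mathcal B_i$. Define
$$\mathcal I'=\{p\in\mathcal I:\ r(p)\in\mathcal N',\ b_i(p)\in W_i\text{ for all }i\}.$$

The tangent spaces of $\mathcal I'$ are $dr^{-1}(\mathsf T\mathcal N')$. They contain $g_u$, so $\mathcal I'$ is invariant. They contain $\ker dr$, so $N(p)$ is unchanged. Since $\{0\}\times V\subset\mathsf T\mathcal N'$, the space $V(p)$ is unchanged as well.

*Proof of (1).* Let $V_0$ be the span of all differences of two elements of the same set $\mathcal B_i$. By (19), any two such elements are attained by $b_i$ over every point of $\mathcal N'$. Then (16) gives
$$V_0\subset V(p)\qquad\text{for all }p\in\mathcal I'. \tag{20}$$
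Change the rows of $C$ so that $y=(y_1,y_2)$ and $V_0=\{y_1=0\}$. Then $C_1(T)B$ is constant on $\mathcal I'$. If all $b_i$ are constant, then $V_0=\{0\}$ and $C_2$ is empty.

*Proof of (2).* We have $\rho^+=(\rho,y_1)$ and $y^+=(y'_1,y_2)$, so $r^+$ determines $r$. For $T\in\mathcal D^+$, we have $L_{g_u}y_1=y'_1+\beta u$. This proves (S1).

If $\delta\in H(\xi)\cap\vec{\mathcal D}^+$, then $C_1(\delta)$ vanishes on $Y(\xi)+\operatorname{Im}B$. By (10), $C_1(\delta)A_0$ vanishes on $Y(\xi)$. This proves (S2).

Also $\mathcal K^+(\xi)\subset\mathcal K(\xi)$ for every $\xi$, so $\alpha^+\le\alpha$.

To bound $\dim V^+$, project $V^+(p)$ onto its second block, which has $\dim V_0$ entries. An element of the kernel of this projection comes from a tangent vector annihilated by $d\rho$, $dy_1$ and $dy_2$, hence by $dr$. By (17), its first block lies in the projection of $V(p)$ onto the $y_1$-coordinates. By (20), that projection has dimension $v-\dim V_0$. Thus $\dim V^+(p)\le v$.

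*Proof of (3).* If $\alpha^+=\alpha$, then $\mathcal K^+(\xi)=\mathcal K(\xi)$ at every point of $\mathcal I'$, because $\dim\mathcal K(\xi)=\alpha$ there. So every $\delta\in\mathcal K(\xi)$ satisfies $C_1(\delta)B=0$ and $C_1(\delta)A_0\xi=0$. This means that $C(\delta)(A_0\xi+Bu)\in V_0$, and (20) gives (11). ∎
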